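\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Mrow}{M_{\mathrm{row}}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Variational Estimators of the Degree-corrected Latent Block Model Are Optimal down to the Consistency Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The degree-corrected latent block model (DC-LBM) describes clusters in bipartite networks whose nodes have unequal degrees. For an $m\times n$ network of density $r$, Zhao, Hao and Zhu proved that the misclassification rate of the variational estimator decays polynomially in the average degrees, provided that $mr$ and $nr$ both diverge. We show that the error of the same estimator is exponentially small, and we find the exponent. We then remove the condition $mr\to\infty$. A variational estimator whose column proportions are fitted separately for each degree attains the minimax exponent for the rows whenever $\min(nr,mnr^2)\to\infty$, and this condition is necessary for uniform consistency. The original criterion attains the same exponent if column degrees are uninformative about column labels. The results cover Poisson and sparse Bernoulli edges, unknown degree parameters and every aspect ratio, with no rank or assortativity condition.
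\end{abstract}

{\it Keywords:} biclustering, degree correction, label consistency, minimax rate, variational estimator

\section{Introduction}

The aim of biclustering (Hartigan, 1972) is to partition both the rows and the columns of a data matrix. The latent block model (LBM) of Govaert and Nadif (2003) gives this task a likelihood, by letting the law of each entry depend on a row label and a column label. That likelihood is a sum over all labelings, so in practice one maximizes a variational lower bound (Govaert and Nadif, 2008). Brault et al.\ (2020) proved the consistency of the resulting estimator.

Nodes of the same cluster often have very different degrees. Karrer and Newman (2011) handled this in one-mode networks with one extra parameter per node. Zhao, Hao and Zhu (2024) studied the bipartite counterpart, the DC-LBM, and found that the observed degrees maximize the variational criterion over the degree parameters. Their main theorem concerns a network with $m$ rows, $n$ columns and density $r$. If $mr\to\infty$ and $nr\to\infty$, then for every $\delta>0$ the variational estimator has row and column misclassification rates
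\begin{equation}\label{old}
o_p\Big\{\Big(\frac{mnr}{m+n}\Big)^{-1/2+\delta}\Big\}.
\end{equation}

In this paper, we improve both the rate and the condition. First, for the same estimator under the same conditions, we replace \eqref{old} by the expected error bound $m^{-1}\sum_i\exp\{-(1-o(1))I_i\}$. Here $I_i$ is explicit and of the order of the expected degree of row $i$. Second, we obtain a bound of this form under the condition
\[
s:=\min(nr,\,mnr^2)\to\infty .
\]
When $n\gg m$, this lowers the required density from $r\gg 1/m$ to $r\gg 1/\sqrt{mn}$. In the new range a typical column has a bounded number of edges, or none, so neither its label nor its degree parameter can be estimated consistently. The original criterion still works there if the degree of a column is uninformative about its label. Fitting the column proportions separately for each observed degree removes this assumption. Third, we prove that the exponent is locally minimax and that $s\to\infty$ is necessary.

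The proof for sparse columns rests on two facts. After the column assignments are maximized out, the criterion is a mixture likelihood conditional on the column degrees, so the inconsistent degree estimates cause no bias. Conditioning on degrees is the idea behind the pseudo-likelihood of Amini et al.\ (2013), and a similar cancellation is known for Poisson panel models (Lancaster, 2002). Moreover, columns of degree one may hold almost all edges while carrying almost no signal. Their contribution cancels to the required order because of an exact identity from the M step.

Several related rates are known. For one-mode networks, Zhang and Zhou (2016) found the minimax exponent of the stochastic block model, Gao et al.\ (2018) treated assortative degree-corrected models, and Arts (2026) studied exact recovery with degree-corrected Poisson edges. Zhang and Zhou (2020) and Liu et al.\ (2026) showed that variational algorithms attain the optimal exponent in one-mode models with diverging degrees and no degree correction. For bipartite networks without degree correction, Zhou and Amini (2020) obtained sharp rates when the degrees on both sides diverge. The role of $mnr^2$ in very unbalanced networks was established by Florescu and Perkins (2016), Ndaoud et al.\ (2022) and Braun and Tyagi (2023). The last paper gives exponential upper and lower bounds whose constants differ. With degree correction, Qing (2026) proved exact recovery by a spectral method when the block matrix has full row rank, $nr\gg\log(m+n)$ and $mnr^2\gg\log^2(m+n)$. For a fixed number of clusters, our bound gives exact recovery once $s\ge C\log m$. We know of no earlier sharp exponent for the DC-LBM, and of no earlier label guarantee for its variational estimator with bounded column degrees. Unlike several of these papers, but like Zhao et al.\ (2024), we analyze a global maximizer and not an algorithm.

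Section \ref{sec:model} sets up the model and Section \ref{sec:est} defines the estimators. Section \ref{sec:theory} states the upper and lower bounds. The proofs are in the appendix.

\section{Model}\label{sec:model}

The numbers of row and column clusters, $K\ge2$ and $L\ge 2$, are fixed and known. We condition throughout on the true labels $z^*\in[K]^m$ and $w^*\in[L]^n$, where $[K]=\{1,\dots,K\}$. The entries of the $m\times n$ matrix $A$ are independent, either all Poisson or all Bernoulli, with means
\[
p_{ij}=\theta_i\lambda_j\mu_{z_i^*w_j^*}.
\]
All parameters are unknown. Put $a_i=\sum_jp_{ij}$, $b_j=\sum_ip_{ij}$ and $\bar N=\sum_{i,j}p_{ij}$. The ratio $a_i/\theta_i$ depends only on $z_i^*$, and $b_j/\lambda_j$ only on $w_j^*$. Hence
\[
p_{ij}=a_ib_j\mu^*_{z_i^*w_j^*}/\bar N
\]
for a $K\times L$ matrix $\mu^*$, which is the canonical matrix of Zhao et al.\ (2024). With $P_k=\sum_{i:z_i^*=k}a_i/\bar N$ and $Q_l=\sum_{j:w_j^*=l}b_j/\bar N$, summing over $i$ or $j$ gives
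\begin{equation}\label{canon}
\sum_kP_k\mu^*_{kl}=1\quad(l\in[L]),\qquad \sum_lQ_l\mu^*_{kl}=1\quad(k\in[K]).
\end{equation}
The observed degrees are $d_i^r=\sum_jA_{ij}$ and $d_j^c=\sum_iA_{ij}$, and $N=\sum_{i,j}A_{ij}$.

\section{Variational estimators}\label{sec:est}

\subsection{General framework}

Let $q^z$ and $q^w$ be $m\times K$ and $n\times L$ matrices whose rows $q_i^z$ and $q_j^w$ are probability vectors. Let $\pi$ be a probability vector on $[K]$, and let $\rho^{(0)},\rho^{(1)},\dots$ be probability vectors on $[L]$. Define
\begin{equation}\label{J}
\hat J=\sum_{i,j,k,l}q^z_{ik}q^w_{jl}\Big(A_{ij}\log\mu_{kl}-\frac{d_i^rd_j^c}{N}\mu_{kl}\Big)-\sum_i\KL(q_i^z\,\|\,\pi)-\sum_j\KL\big(q_j^w\,\|\,\rho^{(d_j^c)}\big).
\end{equation}
If all $\rho^{(d)}$ equal one vector $\rho$, this is the criterion of Zhao et al.\ (2024). Fix any constant $\Gamma$ so large that $\mu^*$ belongs to
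\[
\mathcal C_\Gamma=\{\mu>0:\ \mu_{kl}\mu_{k'l'}\le\Gamma\mu_{kl'}\mu_{k'l}\text{ for all }k,k',l,l'\}.
\]
This set, like the model, is unchanged by rescaling a row or a column of $\mu$. We consider three estimators. Each is a global maximizer of $\hat J$ over $(q^z,q^w,\pi,\rho,\mu)$, defined arbitrarily if $N=0$.
\begin{itemize}
\item The \emph{box estimator} is that of Zhao et al.\ (2024). It has a single $\rho$, and the entries of $\pi$, $\rho$ and $\mu$ lie in fixed compact subintervals of $(0,\infty)$ that contain the true values.
\item The \emph{pooled estimator} has a single $\rho$, and the only constraint is $\mu\in\mathcal C_\Gamma$.
\item The \emph{stratified estimator} has a separate $\rho^{(d)}$ for each $d$, and the only constraint is $\mu\in\mathcal C_\Gamma$.
\end{itemize}

\subsection{M step}

Let $\hat P_k(q^z)=\sum_id_i^rq^z_{ik}/N$ and $\hat Q_l(q^w)=\sum_jd_j^cq^w_{jl}/N$. We write $\hat P$ and $\hat Q$ for their values at the estimator.

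\begin{proposition}\label{prop:M}
The pooled and stratified estimators exist. Without changing $\hat q^z$ or $\hat q^w$, we may take $\hat\mu$ to satisfy, for all $k$ and $l$,
\begin{equation}\label{bal}
\sum_k\hat P_k\hat\mu_{kl}=1,\qquad\sum_l\hat Q_l\hat\mu_{kl}=1,\qquad\Gamma^{-1}\le\hat\mu_{kl}\le\Gamma .
\end{equation}
Moreover, $\hat\pi=m^{-1}\sum_i\hat q_i^z$ and
\begin{equation}\label{star}
N\hat Q=\sum_{j:\,d_j^c\ge1}\big\{\hat\rho^{(d_j^c)}+(d_j^c-1)\hat q_j^w\big\}.
\end{equation}
\end{proposition}

\subsection{E step}

Let $X_j(q^z)=\sum_iA_{ij}q_i^z\in\mathbb R^K$ be the vector of edge counts from column $j$ to the fitted row clusters. For $x\in[0,\infty)^K$ such that $|x|=\sum_kx_k$ is an integer, set
\[
\mu_l^x=\prod_k\mu_{kl}^{x_k},\qquad g_{\mu,\rho}(x)=\sum_l\rho_l^{(|x|)}\mu_l^x .
\]

\begin{proposition}\label{prop:E}
If $\sum_k\hat P_k(q^z)\mu_{kl}=1$ for all $l$, then
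\begin{equation}\label{prof}
\max_{q^w}\hat J=-N+\sum_j\log g_{\mu,\rho}(X_j(q^z))-\sum_i\KL(q_i^z\,\|\,\pi).
\end{equation}
The unique maximizer is $q^w_{jl}\propto\rho_l^{(d_j^c)}\mu_l^{X_j(q^z)}$.
\end{proposition}

\section{Asymptotic properties}\label{sec:theory}

We consider a sequence of models with $m,n\to\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line. The assumptions are as follows.
\begin{itemize}
\item[$H_1$:] Every row cluster has at least $cm$ members, and every column cluster has at least $cn$.
\item[$H_2$:] $cr\le p_{ij}\le Cr$ for all $i,j$, where $r=r_{mn}$.
\item[$H_3$:] Any two rows of $\mu^*$, and any two columns of $\mu^*$, are at distance at least $c$.
\end{itemize}
These are the assumptions of Zhao et al.\ (2024) without the growth condition $mnr/(m+n)\to\infty$. We have made explicit that the separation in $H_3$ is uniform along the sequence, as their proof also requires. One part of Theorem \ref{thm:upper} uses a further assumption. Write $\kappa=mr$, so that $s=nr\min(1,\kappa)$.
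\begin{itemize}
\item[$H_4$:] For every continuous $f$, the averages of $f(b_j/\kappa)$ over any two column clusters differ by $o(1)$.
\end{itemize}
Thus $H_4$ allows unequal column degrees, but asks that they be distributed alike in all clusters.

The row misclassification rate is $\Mrow(q^z)=\min_\varsigma m^{-1}\sum_i(1-q^z_{i,\varsigma(z_i^*)})$, where $\varsigma$ ranges over the permutations of $[K]$. We next define its exponent. Let $\Psi_t(u,v)=(1-t)u+tv-u^{1-t}v^t$.

\begin{definition}[Row information]
Let $F_j$ be the law of $K$ independent Poisson variables with means $b_jP_h\mu^*_{hw_j^*}$, $h\in[K]$. Define
\[
\phi_k(x)=\sum_j\frac{b_j\mu^*_{kw_j^*}}{\bar N}F_j(x),\qquad
\Delta_{kk'}(t)=\sum_{x\in\mathbb Z_{\ge0}^K}\Psi_t\big(\phi_k(x),\phi_{k'}(x)\big),
\]
and
\[
\Delta_{kk'}=\max_{0\le t\le1}\Delta_{kk'}(t),\qquad I_i=a_i\min_{k\ne z_i^*}\Delta_{z_i^*k},\qquad\Delta=\min_{k\ne k'}\Delta_{kk'} .
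\]
\end{definition}

By \eqref{canon}, $\phi_k$ is a probability distribution. In the Poisson model, follow an edge from row cluster $k$ to its column, and count the other edges of that column by row cluster. The counts have law $\phi_k$. The quantity $\Delta_{kk'}$ is the Chernoff--Hellinger divergence of Abbe and Sandon (2015) between two such laws.

\begin{proposition}\label{prop:I}
Under $H_1$--$H_3$, $\Delta_{kk'}\asymp\min(1,\kappa)$ for $k\neq k'$, so $I_i\asymp s$ uniformly in $i$. Uniformly in $t\in[0,1]$,
\begin{align}
\Delta_{kk'}(t)&=\sum_lQ_l\Psi_t(\mu^*_{kl},\mu^*_{k'l})+o(1)&&\text{if }\kappa\to\infty,\label{dense}\\
\Delta_{kk'}(t)&=\sum_hP_h\Psi_t(B_{kh},B_{k'h})+O(\kappa^2)&&\text{if }\kappa\to0,\label{sparse}
\end{align}
where $B_{kh}=\bar N^{-1}\sum_jb_j^2e^{-b_j}\mu^*_{kw_j^*}\mu^*_{hw_j^*}$.
\end{proposition}

For example, let $K=L=2$ and $P=Q=(1/2,1/2)$, let $\mu^*$ equal $1+\alpha$ on the diagonal and $1-\alpha$ off it, and assume $H_4$. Then $\Delta\sim1-\sqrt{1-\alpha^2}$ as $\kappa\to\infty$, and $\Delta\sim(1-\sqrt{1-\alpha^4})\sum_jb_j^2/\sum_jb_j$ as $\kappa\to0$. In the second regime, unequal column degrees make the rows easier to cluster.

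Our main result is the following.

\begin{theorem}\label{thm:upper}
Assume $H_1$--$H_3$ and $\min(nr,mnr^2)\to\infty$, with Poisson or Bernoulli edges. Then
\begin{equation}\label{main}
E\,\Mrow(\hat q^z)\le\frac1m\sum_{i=1}^m\exp\{-(1-o(1))I_i\}
\end{equation}
holds for
\begin{itemize}
\item[(a)] the box and pooled estimators, if $mr\to\infty$;
\item[(b)] the pooled estimator, under $H_4$;
\item[(c)] the stratified estimator, with no further condition.
\end{itemize}
\end{theorem}

The conditions in (a) are those under which \eqref{old} was proved. The bound is then at most $e^{-cnr}$, and transposing $A$ gives the corresponding bound for the columns, which is at most $e^{-cmr}$. In all three cases, suppose that $\sum_ie^{-(1-\epsilon)I_i}\to0$ for some $\epsilon>0$. Then assigning each row to its most probable cluster recovers all row labels with probability tending to one, because a wrongly assigned row contributes at least $1/(2m)$ to $\Mrow$.

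To state the lower bound, we need a neighborhood of a given model. Let $\mathcal N_\tau$ consist of the DC-LBMs with row labels $z_i$, column labels $w_j=w^*_{\sigma(j)}$ and means $a_ib_{\sigma(j)}\mu^*_{z_iw_j}/\bar N$. Here $z$ differs from $z^*$ in at most $\tau m$ places, and $\sigma:[n]\to[n]$ is any map such that
\begin{equation}\label{typ}
\big|\#\{j:b_{\sigma(j)}\le b,\ w^*_{\sigma(j)}=l\}-\#\{j:b_j\le b,\ w_j^*=l\}\big|\le\tau n\quad\text{for all }b,l.
\end{equation}
Let $\mathcal R_\tau=\inf_{q^z}\sup_{\mathcal N_\tau}E\,\Mrow(q^z)$. The infimum is over all estimators, and the loss refers to the labels of the model that generated the data.

\begin{theorem}\label{thm:lower}
Assume $H_1$--$H_3$. Let the edges be Poisson, or Bernoulli with $r\to0$.
\begin{itemize}
\item[(a)] If $s\to\infty$ and $\tau=\min(m,s)^{-1/4}$, then
\[
\mathcal R_\tau=\frac1m\sum_{i=1}^m\exp\{-(1+o(1))a_i\Delta\}.
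\]
In each case of Theorem \ref{thm:upper}, the estimator attains this rate uniformly over $\mathcal N_\tau$.
\item[(b)] If $s=O(1)$, then $\liminf\mathcal R_\tau>0$ for every fixed $\tau>0$.
\end{itemize}
\end{theorem}

\section{Conclusion}

Variational estimation of the DC-LBM attains the optimal error exponent for the rows whenever uniformly consistent row clustering is possible. It does not need the columns to be recoverable. Three questions remain open here. We have not determined how the pooled estimator behaves when $mr$ is bounded and $H_4$ fails. For Bernoulli edges of constant density, \eqref{main} holds, but we do not claim that it is sharp. Finally, our results concern global maximizers, and give no guarantee that variational EM finds them.

\appendix
\section{Proofs}

We write $d_j=d_j^c$, $n_d=\#\{j:d_j=d\}$ and $A(S,T)=\sum_{i\in S,j\in T}A_{ij}$. The unit vectors of $\mathbb R^K$ are $\ee_k$. A labeling $z$ is identified with its indicator matrix, and $X_j=X_j(z^*)$. The first sum in \eqref{J} is
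\[
\hat J_0=\sum_{k,l}\big\{(q^z_{\cdot k})^TAq^w_{\cdot l}\log\mu_{kl}-N\hat P_k(q^z)\hat Q_l(q^w)\mu_{kl}\big\}.
\]
For a sum $W$ of independent Poisson or Bernoulli variables, we use Bernstein's inequality, the bound $\PP(W=u)\le(EW)^u/u!$, and the bound
\begin{equation}\label{tail}
\PP(W\ge y)\le(e\,EW/y)^y\qquad(y>0).
\end{equation}
Both edge types satisfy $Ee^{tA_{ij}}\le\exp\{p_{ij}(e^t-1)\}$ for all real $t$. The Bernoulli and Poisson laws with mean $p$ are within $p^2$ in total variation.

\subsection{Proof of Proposition \ref{prop:M}}

The rescaling $\mu_{kl}\mapsto e^{\alpha_k+\beta_l}\mu_{kl}$ preserves $\mathcal C_\Gamma$, and $\hat J_0$ is concave in $(\alpha,\beta)$. Its gradient at zero has entries $N\hat P_k(1-\sum_l\hat Q_l\mu_{kl})$ and $N\hat Q_l(1-\sum_k\hat P_k\mu_{kl})$. So a maximizer satisfies the equations in \eqref{bal} for every row with $\hat P_k>0$ and every column with $\hat Q_l>0$. Any other row or column affects neither $\hat J$ nor the other equations, and can be rescaled to satisfy its own. Now multiply
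\[
\Gamma^{-1}\mu_{kl'}\mu_{k'l}\le\mu_{kl}\mu_{k'l'}\le\Gamma\mu_{kl'}\mu_{k'l}
\]
by $\hat P_{k'}\hat Q_{l'}$ and sum over $k',l'$. This gives the bounds in \eqref{bal}.

A positive matrix can be rescaled to have any positive row and column sums with equal totals (Sinkhorn, 1967). Hence, for any $(q^z,q^w)$, every $\mu\in\mathcal C_\Gamma$ has a rescaling that satisfies \eqref{bal}, and by concavity this does not decrease $\hat J$. We may therefore maximize over a compact set, on which $\hat J$ is upper semicontinuous. This proves existence.

The optimal proportions are averages of the corresponding assignments. This gives the formula for $\hat\pi$, and also $\sum_{j:d_j\ge1}(\hat q_j^w-\hat\rho^{(d_j)})=0$. In the pooled case we use here that $\hat q_j^w=\hat\rho$ when $d_j=0$. Since $N\hat Q=\sum_jd_j\hat q_j^w$, identity \eqref{star} follows.

\subsection{Proof of Proposition \ref{prop:E}}

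The terms of $\hat J$ that involve $q_j^w$ are $\sum_lq^w_{jl}G_{jl}-\KL(q_j^w\|\rho^{(d_j)})$, where
\begin{equation}\label{G}
G_{jl}=\sum_kX_{jk}(q^z)\log\mu_{kl}-d_j\sum_k\hat P_k(q^z)\mu_{kl}.
\end{equation}
Their maximum is $\log\sum_l\rho_l^{(d_j)}e^{G_{jl}}$, attained only at $q^w_{jl}\propto\rho_l^{(d_j)}e^{G_{jl}}$. Under the hypothesis, the last term of \eqref{G} is $-d_j$, and \eqref{prof} follows.

\subsection{Proof of Proposition \ref{prop:I}}

The function $\Psi_t$ is nonnegative and homogeneous of degree one. Its gradient is bounded on the cone $\{C^{-1}\le u/v\le C\}$, uniformly in $t$. This gives the following stability property.
\begin{itemize}
\item[(S)] Changing each $F_j$ by at most $\epsilon$ in total variation changes $\Delta_{kk'}(t)$ by $O(\epsilon)$. The same holds for laws $F_j$ on any countable set.
\end{itemize}

Let $\kappa\to\infty$. Under $F_j$, the vector $x/|x|$ concentrates at $(P_h\mu^*_{hw_j^*})_h$. By $H_3$, there are disjoint sets $\mathcal X_1,\dots,\mathcal X_L$ with $\min_jF_j(\mathcal X_{w_j^*})\to1$. Condition each $F_j$ on $\mathcal X_{w_j^*}$. Then $\phi_k$ becomes a mixture, with weights $Q_l\mu^*_{kl}$, of $L$ mutually singular laws that do not depend on $k$. Homogeneity and (S) give \eqref{dense}, and $H_3$ gives $\Delta_{kk'}\asymp1$.

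Let $\kappa=O(1)$. Then $\phi_k(0)=1-O(\kappa)$, so $\Delta_{kk'}=O(\kappa)$. Also $\phi_k(\ee_h)=P_hB_{kh}\asymp\kappa$, and
\[
B_{kk}-B_{k'k}-B_{kk'}+B_{k'k'}=\bar N^{-1}\sum_jb_j^2e^{-b_j}(\mu^*_{kw_j^*}-\mu^*_{k'w_j^*})^2\ge c\kappa .
\]
So $|B_{kh}-B_{k'h}|\ge c\kappa$ for $h=k$ or $h=k'$, and $\Delta_{kk'}(1/2)\ge c\kappa$. If $\kappa\to0$, the terms with $x=0$ or $|x|\ge2$ contribute $O(\kappa^2)$, which gives \eqref{sparse}. General sequences are handled by passing to subsequences.

\subsection{Proof of Theorem \ref{thm:upper}}

Relabel the fitted row clusters so that the identity attains the minimum in $\Mrow$. Put $u_i=1-\hat q^z_{iz_i^*}$ and $U=\sum_iu_i=m\Mrow(\hat q^z)$. We use the stochastic matrix
\[
R_{kh}(q^z)=\frac1{\bar NP_k}\sum_{i:z_i^*=k}a_iq^z_{ih}.
\]

Call a sequence of probabilities \emph{negligible} if it is $o(e^{-Cs})$ for every $C$. Suppose that each of countably many properties fails with negligible probability. By a diagonal argument, there are events $\mathcal E$, with $\PP(\mathcal E^c)$ negligible, on which each property holds for all large $m,n$. Statements with $o(\cdot)$ about random quantities are meant uniformly on such events. It suffices to verify them along every sequence of outcomes in $\mathcal E$.

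Since $I_i\asymp s$, it is enough to prove that for each small fixed $\delta>0$ and all large $m,n$,
\begin{equation}\label{goal}
E[U1_{\mathcal E}]\le\sum_i\exp(-I_i+C\delta s),
\end{equation}
where $C$ does not depend on $\delta$. By passing to subsequences, we may assume that $\kappa$ and $r$ converge in $[0,\infty]$.

\subsubsection*{Case 1: $\kappa\to\infty$}

Here $s=nr$, and we treat all three estimators together.

\paragraph{Step 1: the event $\mathcal E$.}
By Bernstein's inequality, $\max_{S,T}|A(S,T)-EA(S,T)|>\epsilon mnr$ has probability at most $2^{m+n+1}e^{-c\epsilon^2mnr}$ for $\epsilon\le1$. This is negligible, so on $\mathcal E$ we may assume
\begin{equation}\label{cut}
\max_{S,T}|A(S,T)-EA(S,T)|=o(mnr).
\end{equation}

We also need small sets to span few edges, a standard tool for sparse block models (see, e.g., Yun and Proutiere, 2016). For nonempty $S\subset[m]$ and $T\subset[n]$, let $y=\max(|S|/m,|T|/n)$. By \eqref{tail},
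\[
\PP\{A(S,T)>\epsilon mnry\}\le(Cy/\epsilon)^{\epsilon mnry}.
\]
There are at most $(e/y)^{(m+n)y}$ pairs with a given $y$, and $mnr/(m+n)\to\infty$. For $y\le y_0(\epsilon)$, their total probability is therefore at most
\[
y^{\epsilon mnry/4}\le m^{-\epsilon s/8}e^{-\epsilon mnry/8}.
\]
Here we used $1/m\le y\le1/e$. Each $y$ is a multiple of $1/m$ or $1/n$, so the sum over $y$ is negligible. On $\mathcal E$, then, $A(S,T)=o(mnry)$ whenever $y=o(1)$.

Suppose that $|S|=o(m)$, and let $T=\{j:A(S,j)>\delta\kappa\}$. Then $|T|=o(n)$ by \eqref{cut}, and $\delta\kappa|T|\le A(S,T)=o(mnry)$. This proves the first of the following implications, and the second is symmetric:
\begin{equation}\label{expand}
\begin{aligned}
|S|=o(m)&\ \Longrightarrow\ \#\{j:A(S,j)>\delta\kappa\}=o(n|S|/m),\\
|T|=o(n)&\ \Longrightarrow\ \#\{i:A(i,T)>\delta s\}=o(m|T|/n).
\end{aligned}
\end{equation}

\paragraph{Step 2: consistency.}
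This step follows Zhao et al.\ (2024). Let $R=R(\hat q^z)$, and define $R'$ from $\hat q^w$ in the same way. The KL terms in \eqref{J} are nonnegative, and they can be made $O(m+n)$ at the true labels. The entries of $\hat\mu$ are bounded away from $0$ and $\infty$, and \eqref{cut} extends to bilinear forms with weights in $[0,1]$. Comparing the estimator with $(z^*,w^*,\mu^*)$ therefore gives
\[
\sum_{k,h,l,f}P_kR_{kh}Q_lR'_{lf}\Big(\mu^*_{kl}\log\frac{\mu^*_{kl}}{\hat\mu_{hf}}-\mu^*_{kl}+\hat\mu_{hf}\Big)=o(1).
\]
At any limit point, $\mu^*_{kl}=\hat\mu_{hf}$ whenever $R_{kh}R'_{lf}>0$. By $H_3$, the rows of $R$ have disjoint supports, and so do those of $R'$. Both are thus permutation matrices. Relabel the fitted column clusters and put $v_j=1-\hat q^w_{jw_j^*}$. Then
\[
U=o(m),\qquad\sum_jv_j=o(n),\qquad(\hat\mu,\hat P,\hat Q)-(\mu^*,P,Q)\to0,\qquad\hat\pi_k\ge c .
\]
For the box and pooled estimators we also have $\hat\rho_l\ge c$.

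\paragraph{Step 3: the poorly fitted columns.}
Define
\[
S=\{i:u_i>\delta\},\quad T_0=\{j:\|X_j-EX_j\|_1>\delta\kappa\},\quad T_1=\{j:A(S,j)>\delta\kappa\}.
\]
By \eqref{cut}, $\sum_j\|X_j-EX_j\|_1=o(n\kappa)$, so $|T_0|=o(n)$. Evaluate \eqref{G} at the estimator. For $j\notin T_0\cup T_1$ we have $\sum_iA_{ij}u_i\le C\delta\kappa$. So for $l\ne w_j^*$ and small $\delta$,
\begin{equation}\label{margin}
G_{jl}-G_{jw_j^*}\le b_j\sum_kP_k\mu^*_{kw_j^*}\log\frac{\mu^*_{kl}}{\mu^*_{kw_j^*}}+C\delta\kappa\le-c\kappa .
\end{equation}
The last step holds because, by \eqref{canon} and $H_3$, the sum is minus the KL divergence between two separated probability vectors. For these columns, $v_j\hat\rho^{(d_j)}_{w_j^*}\le e^{-c\kappa}$.

Call $\{j\notin T_0:d_j=d,\ w_j^*=l\}$ the cell $(d,l)$. Let $T_2$ be the union of the cells $(d,l)$ with at most $2n_d/\kappa$ members, so that $|T_2|\le2Ln/\kappa$. Put
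\[
T_*=T_0\cup T_2,\qquad T'=\{j\notin T_*:v_j>\delta\}.
\]
We claim that $|T'|\le2|T_1|$. For the box and pooled estimators, $T'\subset T_1$. For the stratified estimator, consider a cell $(d,l)$ that meets $T'\setminus T_1$. Then $\hat\rho_l^{(d)}\le e^{-c\kappa}/\delta$. The vector $\hat\rho^{(d)}$ maximizes $\sum_{j:d_j=d}\log\sum_f\rho_fe^{G_{jf}}$ on the simplex. Differentiating toward the $l$th vertex gives
\[
\sum_{j:d_j=d}\frac{e^{G_{jl}}}{\sum_f\hat\rho_f^{(d)}e^{G_{jf}}}\le n_d .
\]
By \eqref{margin}, each member of the cell outside $T_1$ contributes at least $(\hat\rho_l^{(d)}+e^{-c\kappa})^{-1}\ge\kappa$. So there are at most $n_d/\kappa$ such members, and at least half of the cell lies in $T_1$. Summing over cells proves the claim.

Let $S_1=\{i:A(i,T')>\delta s\}$. Both parts of \eqref{expand} together give $|S_1|=o(|S|)$. Since $|S|\le U/\delta$, we get $|S_1|\le U/2$, and hence
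\begin{equation}\label{half}
U\le2\sum_{i\notin S_1}u_i .
\end{equation}

\paragraph{Step 4: edges into $T_*$.}
We show that $\PP\{\mathcal E,\ A(i,T_*)>\delta s\}$ is negligible, uniformly in $i$. The set $T_*$ is a function of $X=(X_1,\dots,X_n)$. On $\mathcal E$ we have $|T_*|=o(n)$ and, by \eqref{cut}, $\sum_{j\in T_*}d_j=o(ms)$. Condition on any $X$ with these two properties. The columns remain independent.

For Poisson edges, $A_{ij}$ is conditionally binomial with mean at most $Cd_j/m$. For Bernoulli edges with $r\to0$, the odds $p_{ij}/(1-p_{ij})$ have bounded ratios. Exchanging two entries of a column then shows that $E[A_{ij}|X]\le CE[A_{i'j}|X]$ whenever $z^*_{i'}=z_i^*$. Averaging over $i'$ again gives $E[A_{ij}|X]\le Cd_j/m$. In both cases $A(i,T_*)$ has conditional mean $o(s)$, and \eqref{tail} applies. For Bernoulli edges with $r\ge c$, we simply have $A(i,T_*)\le|T_*|=o(s)$.

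\paragraph{Step 5: the row errors.}
If $i\notin S_1$ and $A(i,T_*)\le\delta s$, then $\sum_jA_{ij}v_j\le\delta d_i^r+2\delta s$. For such $i$ and $k\ne z_i^*$, the row version of \eqref{G} and Step 2 give $\hat q^z_{ik}\le\min(1,e^{Z_{ik}})$, where
\[
Z_{ik}=\sum_jA_{ij}\log\frac{\mu^*_{kw_j^*}}{\mu^*_{z_i^*w_j^*}}+C\delta(d_i^r+s).
\]
For $t\in[0,1]$, by \eqref{canon} and \eqref{dense},
\[
E\min(1,e^{Z_{ik}})\le Ee^{tZ_{ik}}\le\exp\{-a_i\Delta_{z_i^*k}(t)+C\delta s\}.
\]
Optimizing over $t$, and using \eqref{half} and Step 4, we obtain \eqref{goal}.

\subsubsection*{Case 2: $\kappa\to\kappa_0<\infty$}

Here $ms\asymp n\kappa^2$, $\bar N\asymp n\kappa$ and $a_i\kappa\asymp s$. We treat the stratified estimator and, under $H_4$, the pooled estimator. Let $\mathcal D=\{2\}$ if $\kappa_0=0$, and $\mathcal D=\{1,2,\dots\}$ otherwise. Put $N_{>D}=\sum_jd_j1(d_j>D)$ and
\[
\bar n_d=\sum_j\frac{e^{-b_j}b_j^d}{d!},\qquad\rho_l^{*(d)}=\frac1{\bar n_d}\sum_{j:w_j^*=l}\frac{e^{-b_j}b_j^d}{d!},\qquad g^*=g_{\mu^*,\rho^*},\qquad\hat g=g_{\hat\mu,\hat\rho}.
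\]
For fixed $d$ we have $\bar n_d\asymp n\kappa^d$. We also have $\rho_l^{*(2)}\ge c$, and $H_4$ implies $\rho^{*(d)}-Q\to0$. Directly from the definitions,
\begin{equation}\label{ell}
\ell_{hk}(x):=\log\frac{g^*(x+\ee_k)}{g^*(x+\ee_h)}=\log\frac{\phi_k(x)}{\phi_h(x)} .
\end{equation}
Define $\hat\ell_{hk}$ by using $\hat g$ in place of $g^*$. By \eqref{bal}, $|\hat\ell_{hk}|\le2\log\Gamma$ and $|\log\hat g(x)|\le|x|\log\Gamma$.

For a stochastic matrix $R$, let $\PP_{d,R}$ be the law on $(k_1,\dots,k_d,h_1,\dots,h_d)\in[K]^{2d}$ with probabilities
\[
g^*(\xi)\prod_{t=1}^dP_{k_t}R_{k_th_t},\qquad\text{where }\xi=\sum_t\ee_{k_t},\quad\zeta=\sum_t\ee_{h_t}.
\]
It describes the true and the assigned clusters of the neighbors of a column of degree $d$. For a fixed labeling $z$ and $|x|=d$, let $n_x(z)=\#\{j:X_j(z)=x\}$. For Poisson edges, $En_x(z)=\bar n_d\PP_{d,R(z)}(\zeta=x)$. For Bernoulli edges, this holds up to $O(mnr^2)=o(ms)$.

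We write $E_z$ for the expectation, with the data fixed, over independent labels $z_i\sim\hat q_i^z$. Let $S(z)=\{i:z_i\ne z_i^*\}$. Since $\log\hat g$ is convex on each set $\{|x|=d\}$,
\begin{equation}\label{round}
\log\hat g(X_j(\hat q^z))\le E_z\log\hat g(X_j(z)).
\end{equation}

\paragraph{Step 1: the event $\mathcal E$.}
Let $P^\circ=\hat P(z^*)$ and $V(S)=\sum_jA(S,j)1\{A(S,j)\ge2\}$. We may assume the following on $\mathcal E$.
\begin{itemize}
\item[(E1)] $\sum_i|d_i^r-a_i|=o(\bar N)$ and $P^\circ-P=o(\sqrt\kappa)$.
\item[(E2)] $\max_z|n_x(z)-\bar n_d\PP_{d,R(z)}(\zeta=x)|=o(ms)$ for each $x$ with $|x|=d\in\mathcal D$.
\item[(E3)] $N_{>D}\le n(C\kappa)^{D+1}/D!+o(ms)$ for each $D\ge1$.
\item[(E4)] For each $\epsilon>0$ there is $y_0>0$ such that $V(S)\le\epsilon s|S|$ whenever $|S|\le y_0m$.
\end{itemize}
For (E1) and (E2), apply Bernstein's inequality and a union bound over subsets or labelings. At tolerance $\epsilon\le1$, the three failure probabilities are at most $C2^me^{-c\epsilon^2\bar N}$, $Ce^{-c\epsilon^2\kappa\bar N}$ and $CK^me^{-c\epsilon^2ms}$. All are negligible.

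For (E3), the variables $W_j=d_j1(d_j>D)$ are independent, with $EW_j\le b_j^{D+1}/D!$ and $EW_j^2e^{W_j}\le C\kappa^2$. Hence $\log Ee^{t(W_j-EW_j)}\le Ct^2\kappa^2$ for $t\in[0,1]$. An excess of $\epsilon ms$ over the mean thus has probability at most $e^{-c\epsilon^2ms}$.

For (E4), let $y=|S|/m$. Then
\[
Ey^{-V(S)/2}\le\exp\Big\{n\sum_{u\ge2}(C\kappa\sqrt y)^u/u!\Big\}\le e^{Cs|S|},
\]
so $\PP\{V(S)>\epsilon s|S|\}\le(e^Cy^{\epsilon/2})^{s|S|}$. There are at most $(e/y)^{|S|}$ sets of this size. For small $y_0$ and large $s$, the total probability is at most $\sum_{1\le u\le y_0m}(u/m)^{\epsilon su/4}\le m^{-\epsilon s/8}$, which is negligible.

\paragraph{Step 2: consistency.}
Compare the estimator with the point having labels $z^*$, uniform $\pi$, and $\tilde\mu_{kl}=\mu^*_{kl}/\sum_hP_h^\circ\mu^*_{hl}$. Its column proportions are $\rho^*$ in the stratified case and $Q$ in the pooled case. The corresponding function $\tilde g$ satisfies $\tilde g(x)-g^*(x)\to0$ for each $x$, and $|\log\tilde g(x)|\le C|x|$. By \eqref{prof},
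\begin{equation}\label{global}
\sum_j\log\hat g(X_j(\hat q^z))\ge\sum_j\log\tilde g(X_j)-m\log K .
\end{equation}

Suppose first that $\kappa_0=0$. We show that only columns of degree two matter in \eqref{global}. By (E1) and (E3), $n_1\sim N\sim\bar N\sim\bar n_1$, $N_{>1}=O(ms)$ and $N_{>2}=o(ms)$. So columns of degree above two contribute $o(ms)$ to each side.

On the right, $\tilde g(\ee_k)=1+o(\sqrt\kappa)$, by (E1), \eqref{canon} and $\rho^{*(1)}=Q+O(\kappa)$. Also $\sum_kP_k^\circ\tilde g(\ee_k)=1$, so the linear term in the expansion of the logarithm cancels. Columns of degree one therefore contribute
\[
N\sum_kP_k^\circ\log\tilde g(\ee_k)+o(N_{>1})=o(N\kappa)+o(ms)=o(ms).
\]
For the left side, take the inner product of \eqref{star} with $(\hat\mu_{kl}-1)_l$ and use \eqref{bal}. This gives
\begin{equation}\label{one}
n_1\{\hat g(\ee_k)-1\}+\sum_{j:d_j=2}\sum_l(\hat\rho_l^{(2)}+\hat q^w_{jl})(\hat\mu_{kl}-1)=O(N_{>2}).
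\end{equation}
In particular, $\hat g(\ee_k)=1+O(\kappa)$. By \eqref{round}, columns of degree one contribute at most $N\sum_k\hat P_k\log\hat g(\ee_k)+O(\kappa N_{>1})$. The first term is nonpositive because $\sum_k\hat P_k\hat g(\ee_k)=1$, and the second is $o(ms)$.

For every $\kappa_0$, then, \eqref{global} holds up to $o(ms)$ with both sums restricted to $d_j\in\mathcal D$. Under $E_z$, the entries of $R(z)$ have mean $R(\hat q^z)$ and variance $O(1/m)$. By \eqref{round} and (E2), for each $d\in\mathcal D$,
\[
\sum_{j:d_j=d}\log\frac{\hat g(X_j(\hat q^z))}{\tilde g(X_j)}\le\bar n_d\,E_{d,R(\hat q^z)}\log\frac{\hat g(\zeta)}{g^*(\xi)}+o(ms).
\]
Take any subsequence along which $R(\hat q^z)$, $P$, $\mu^*$, $\hat\mu$ and all $\rho^{*(d)}$ and $\hat\rho^{(d)}$ converge, and $\bar n_d/(ms)\to\nu_d>0$ for $d\in\mathcal D$. Keep the same symbols for the limits. Since (E3) controls the large degrees,
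\begin{equation}\label{limit}
\sum_{d\in\mathcal D}\nu_d\,E_{d,R}\log\{\hat g(\zeta)/g^*(\xi)\}\ge0 .
\end{equation}
By (E1), $\hat P_h\to\sum_kP_kR_{kh}$. So \eqref{bal} gives
\[
E_{d,R}\{\hat g(\zeta)/g^*(\xi)\}=\sum_l\hat\rho_l^{(d)}\Big(\sum_{k,h}P_kR_{kh}\hat\mu_{hl}\Big)^d=1 .
\]
By Jensen's inequality, every term of \eqref{limit} is nonpositive, and hence zero. Thus $\hat g(\zeta)=g^*(\xi)$ almost surely under $\PP_{d,R}$, for every $d\in\mathcal D$.

Suppose that $R_{kh}>0$ and $R_{k'h}>0$. Taking $d=2$, we find that $g^*(2\ee_k)$, $g^*(\ee_k+\ee_{k'})$ and $g^*(2\ee_{k'})$ all equal $\hat g(2\ee_h)$. Then $\sum_l\rho_l^{*(2)}(\mu^*_{kl}-\mu^*_{k'l})^2=0$, and $H_3$ forces $k=k'$. So $R$ is a permutation matrix, and by our choice of labels it is the identity. We have proved
\begin{equation}\label{cons}
U=o(m),\qquad\hat P-P\to0,\qquad\hat\pi_k\ge c,\qquad\hat g(x)-g^*(x)\to0\quad(x\in\mathbb Z_{\ge0}^K,\ |x|\in\mathcal D).
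\end{equation}

\paragraph{Step 3: two refinements.}
Let $\eta_{jl}=\hat\rho_l^{(d_j)}\hat\mu_l^{X_j}/\hat g(X_j)$. We claim that
\begin{equation}\label{fine}
\Xi:=\sum_{j:d_j\ge2}d_j\|\eta_j-\hat q_j^w\|_1=o(ms),\qquad\hat g(\ee_k)-g^*(\ee_k)=o(\kappa).
\end{equation}
By Proposition \ref{prop:E} and the Lipschitz property of the softmax map,
\[
\|\eta_j-\hat q_j^w\|_1\le C\sum_iA_{ij}u_i=CE_zA(S(z),j).
\]
Fix $d\in\mathcal D$, and apply (E2) to the labeling that equals $1$ on $S$ and $2$ elsewhere. This gives $\sum_{j:d_j=d}A(S,j)\le C_ds|S|+o(ms)$, uniformly in $S$. Since $E_z|S(z)|=U=o(m)$, each fixed degree contributes $o(ms)$ to $\Xi$. The degrees above $D$ contribute at most $2N_{>D}$, so (E3) gives the first claim.

The second claim follows from \eqref{cons} if $\kappa_0>0$. Let $\kappa_0=0$. By the first claim, (E2), \eqref{cons} and \eqref{bal},
\[
\sum_{j:d_j=2}\hat q^w_{jl}=\bar n_2\sum_{k,h}P_kP_h\frac{g^*(\ee_k+\ee_h)}{\hat g(\ee_k+\ee_h)}\hat\rho_l^{(2)}\hat\mu_{kl}\hat\mu_{hl}+o(ms)=\bar n_2\hat\rho_l^{(2)}+o(ms).
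\]
Also $\sum_l\hat\rho_l^{(2)}\hat\mu_{kl}=\sum_h\hat P_h\hat g(\ee_k+\ee_h)=\gamma_k+o(1)$, where $\gamma_k=\sum_l\rho_l^{*(2)}\mu^*_{kl}$. So \eqref{one} becomes
\[
n_1\{\hat g(\ee_k)-1\}+2\bar n_2(\gamma_k-1)=o(ms).
\]
The identity $\bar NQ=\sum_dd\,\bar n_d\rho^{*(d)}$ and \eqref{canon} give
\[
\bar n_1\{g^*(\ee_k)-1\}+2\bar n_2(\gamma_k-1)=O(n\kappa^3).
\]
Since $n_1\sim\bar n_1\asymp ms/\kappa$, the second claim follows.

\paragraph{Step 4: a closer comparison.}
Let $\beta_l=\sum_kP_k^\circ\hat\mu_{kl}$. By \eqref{bal},
\begin{equation}\label{beta}
\sum_l\hat Q_l(\beta_l-1)=0,\qquad|\beta_l-1|\le\frac CN\sum_id_i^ru_i .
\end{equation}
Compare the estimator with the point having labels $z^*$, proportions $\hat\pi$, and
\[
\mu^\circ_{kl}=\hat\mu_{kl}/\beta_l,\qquad\rho_l^{\circ(d)}\propto\hat\rho_l^{(d)}\beta_l .
\]
This point is feasible for the estimator under study, and \eqref{prof} applies to it. For $d_j\ge1$, Jensen's inequality and $\log y\le y-1$ give
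\begin{align*}
\log\frac{g_{\mu^\circ,\rho^\circ}(X_j)}{\hat g(X_j)}&=\log\sum_l\eta_{jl}\beta_l^{1-d_j}-\log\sum_l\hat\rho_l^{(d_j)}\beta_l\\
&\ge-\sum_l\big\{\hat\rho_l^{(d_j)}+(d_j-1)\eta_{jl}\big\}(\beta_l-1).
\end{align*}
Sum over these $j$. With $\hat q_j^w$ in place of $\eta_j$, the right side would sum to exactly zero, by \eqref{star} and \eqref{beta}. So the sum is at least $-\Xi\max_l|\beta_l-1|\ge-o(\kappa)\sum_id_i^ru_i$.

Let $H$ denote entropy. Since $\hat\pi_k\ge c$, we have $-\KL(\hat q_i^z\|\hat\pi)-\log\hat\pi_{z_i^*}\le H(\hat q_i^z)+Cu_i$. The optimality of the estimator and \eqref{round} now yield
\begin{equation}\label{basic}
0\le E_z\sum_j\log\frac{\hat g(X_j(z))}{\hat g(X_j)}+\sum_i\big\{H(\hat q_i^z)+Cu_i+o(\kappa)d_i^ru_i\big\}.
\end{equation}

\paragraph{Step 5: separating the rows.}
Let $X_j^{-i}=X_j-A_{ij}\ee_{z_i^*}$, which is independent of $A_{ij}$. If $A(S(z),j)\le1$, then
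\[
\log\frac{\hat g(X_j(z))}{\hat g(X_j)}=\sum_{i\in S(z)}A_{ij}\hat\ell_{z_i^*z_i}(X_j^{-i}).
\]
For the other columns, both sides are at most $CA(S(z),j)$ in absolute value. So the first term of \eqref{basic} is at most
\[
\sum_i\sum_{k\ne z_i^*}\hat q^z_{ik}\sum_jA_{ij}\hat\ell_{z_i^*k}(X_j^{-i})+CE_zV(S(z)).
\]
We always have $V(S)\le N_{>1}\le Cms$ and $E_z[|S(z)|(|S(z)|-1)]\le U^2$. By (E4) and Markov's inequality, for each $\epsilon>0$,
\[
E_zV(S(z))\le\epsilon sU+\frac{CmsU^2}{y_0m(y_0m-1)}=(\epsilon+o(1))sU .
\]
Hence $E_zV(S(z))=o(s)U$.

Choose a constant $D\ge2$ such that $\sum_{|x|\ge D}\phi_k(x)\le\delta\kappa$ for all $k$ and all large $m,n$. If $\kappa_0=0$, take $D=2$. Put
\[
\omega(x)=\delta\kappa+\delta1(x\ne0)+C1(|x|\ge D),\qquad\text{so that}\quad\sum_x\phi_k(x)\omega(x)\le C\delta\kappa .
\]
For large $m,n$ we have $\hat\ell_{hk}(x)+o(\kappa)\le\ell_{hk}(x)+\omega(x)$ for all $x$. This follows from \eqref{fine} if $x=0$, from \eqref{cons} if $1\le|x|<D$, and from boundedness otherwise. Define
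\[
Z_{ik}=\delta s+\sum_jA_{ij}(\ell_{z_i^*k}+\omega)(X_j^{-i}),
\]
which does not involve the estimator. Add $U$ to both sides of \eqref{basic}, and absorb $(C+1+o(s))U$ into $\delta sU$. Maximizing over each $\hat q_i^z$ then gives
\begin{equation}\label{gibbs}
U\le\sum_i\Big\{\sum_{k\ne z_i^*}\hat q^z_{ik}Z_{ik}+H(\hat q_i^z)\Big\}\le\sum_i\log\Big(1+\sum_{k\ne z_i^*}e^{Z_{ik}}\Big)\le\sum_i\sum_{k\ne z_i^*}\log(1+e^{Z_{ik}}).
\end{equation}

\paragraph{Step 6: the row errors.}
For $t\in(0,1]$ we have $\log(1+e^Z)\le e^{tZ}/t$. The function $f=\ell_{z_i^*k}+\omega$ is bounded, and the law of $X_j^{-i}$ is within $O(r+mr^2)=O(r)$ of $F_j$ in total variation. Hence
\[
Ee^{tA_{ij}f(X_j^{-i})}\le1+p_{ij}\sum_xF_j(x)(e^{tf(x)}-1)+O(r^2).
\]
The columns are independent, $\sum_jp_{ij}F_j=a_i\phi_{z_i^*}$, and $nr^2=O(s/m)$. By \eqref{ell},
\[
\log Ee^{tZ_{ik}}\le\delta s+a_i\sum_x\phi_{z_i^*}(x)(e^{tf(x)}-1)+o(s)\le-a_i\Delta_{z_i^*k}(t)+C\delta s .
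\]
Let $t^*$ maximize the nonnegative concave function $\Delta_{z_i^*k}(\cdot)$, and take $t=\delta+(1-\delta)t^*$. Then $t\ge\delta$ and $\Delta_{z_i^*k}(t)\ge(1-\delta)\Delta_{z_i^*k}$. Taking expectations in \eqref{gibbs} proves \eqref{goal}, and with it the theorem.

\subsection{Proof of Theorem \ref{thm:lower}}

We may again assume that $\kappa$ converges in $[0,\infty]$.

\paragraph{Upper bound.}
For a member of $\mathcal N_\tau$, the expected degrees are $a_i(1+O(\tau))$ and $b_{\sigma(j)}(1+O(\tau))$, by \eqref{canon} and \eqref{typ}. Its canonical parameters $(\mu^*,P,Q)$ are therefore within $O(\tau)$ of the original ones. If $\tau\to0$, any sequence of members satisfies $H_1$--$H_3$, and it inherits $H_4$ if that holds. Its value of $\Delta$ changes by a factor $1+o(1)$. For $\kappa\to\infty$ and $\kappa\to0$, this follows from \eqref{dense} and \eqref{sparse}. In the remaining case, each $\phi_k(x)$ changes by $o(1)$ and these laws are tight, so $\phi_k$ changes by $o(1)$ in total variation. Apply Theorem \ref{thm:upper} to the worst member, and use $I_i\ge a_i\Delta$.

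\paragraph{Reduction to testing.}
We reduce the problem to single rows, as in Zhang and Zhou (2016) and Gao et al.\ (2018). Since $\mathcal R_\tau$ increases with $\tau$, we may take $\tau$ small. Let $\Delta_{kk'}=\Delta$, and let $S$ consist of the $\lfloor\tau m\rfloor$ rows with the smallest $a_i$. Draw $z_i$ independently and uniformly from $\{k,k'\}$ for $i\in S$, and keep the other labels. If $\kappa\to\infty$, let $\sigma$ be the identity. Otherwise, draw the $\sigma(j)$ independently and uniformly from $[n]$. In that case, \eqref{typ} fails with probability at most $2Le^{-2n\tau^2}$, by the Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990).

Given an estimator $q^z$, let $\tilde q$ be its relabeling that best matches $z^*$. Its loss relative to $z$ satisfies
\[
\Mrow(q^z)\ge\frac1m\sum_{i\in S}(1-\tilde q_{iz_i}).
\]
This is clear if the loss is at least $\tau$. Otherwise, the best relabeling for $z$ has error below $2\tau$ relative to $z^*$. By $H_1$, the errors of two different relabelings sum to at least $c>4\tau$, so that relabeling is $\tilde q$.

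Fix $i\in S$ and reveal all other row labels. Let $\PP_k$ and $\PP_{k'}$ be the laws of $A$ when $z_i=k$ and $z_i=k'$, averaged over $\sigma$. The conditional mean of $1-\tilde q_{iz_i}$ is at least $\frac12\sum_A\min(\PP_k,\PP_{k'})$.

We bound this by the tilting argument of Shannon et al.\ (1967). Let $\Lambda=\log(\PP_{k'}/\PP_k)$ and $\psi(t)=\log E_ke^{t\Lambda}$. Since $\psi(0)=\psi(1)=0$, there is $t\in(0,1)$ with $\psi'(t)=0$. Under the law proportional to $e^{t\Lambda}\PP_k$, with expectation $E_*$, the variable $\Lambda$ has mean zero and some variance $v$. By Jensen's inequality,
\begin{equation}\label{tilt}
\sum_A\min(\PP_k,\PP_{k'})=e^{\psi(t)}E_*\min(e^{-t\Lambda},e^{(1-t)\Lambda})\ge e^{\psi(t)-\sqrt v}.
\end{equation}
We next show that
\begin{equation}\label{psi}
\psi(t)\ge-a_i\Delta-C\tau s-o(s),\qquad v\le Cs .
\end{equation}

\paragraph{The test when $\kappa\to\infty$.}
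Only row $i$ has different laws under $\PP_k$ and $\PP_{k'}$. For Poisson edges, $\psi(t)=-a_i\sum_lQ_l\Psi_t(\mu^*_{kl},\mu^*_{k'l})$. For Bernoulli edges, this holds up to $O(nr^2)=o(s)$. Under the tilted law, the entries of row $i$ are independent with variance $O(r)$, and $\Lambda$ is affine in them with bounded slopes. Together with \eqref{dense}, this gives \eqref{psi}.

\paragraph{The test when $\kappa=O(1)$.}
Now the columns are independent and identically distributed. Let $Y$ be column $j$ without its $i$th entry. Its law is the same under both hypotheses. For $h\in\{k,k'\}$, put
\[
f_h=E\big[a_ib_{\sigma(j)}\mu^*_{hw^*_{\sigma(j)}}/\bar N\ \big|\ Y\big]\asymp r .
\]
Given $Y$ and $z_i=h$, the entry $A_{ij}$ equals $0$, equals $1$, or exceeds $1$ with probabilities $1-f_h+O(r^2)$, $f_h+O(r^2)$ and $O(r^2)$. Therefore $\psi(t)=-nE\Psi_t(f_k,f_{k'})+O(nr^2)$.

By homogeneity, $nE\Psi_t(f_k,f_{k'})$ is $a_i$ times the sum that defines $\Delta_{kk'}(t)$, with each $F_{j'}$ replaced by the law of $Y$ given $\sigma(j)=j'$. We compare the two sums using (S). Replacing Bernoulli entries of $Y$ by Poisson entries costs $O(mr^2)=o(\kappa)$. For Poisson entries, the law of $Y$ given its $K$ cluster totals does not depend on $j'$. So $Y$ may be replaced by these totals at no cost. Their means are $b_{j'}\mu^*_{hw^*_{j'}}(P_h+O(\tau))$, $h\in[K]$, so their law is within $O(\tau\kappa)$ of $F_{j'}$. Uniformly in $t$,
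\[
nE\Psi_t(f_k,f_{k'})=a_i\Delta_{kk'}(t)+O(\tau s)+o(s).
\]
This gives the first part of \eqref{psi}.

Under the tilted law the columns are still independent. The law of each is at most $1+O(r)$ times the sum of its two original laws. The log-likelihood ratio $\Lambda_j$ of column $j$ satisfies $|\Lambda_j|\le C(A_{ij}+r)$, and it equals $\log(f_{k'}/f_k)+O(r)$ when $A_{ij}=1$. Since $f_k/f_{k'}\asymp1$, we have $(f_k+f_{k'})\log^2(f_{k'}/f_k)\le C\Psi_{1/2}(f_k,f_{k'})$. Hence $v\le Cn\{E\Psi_{1/2}(f_k,f_{k'})+r^2\}\le Cs$.

\paragraph{Completing the proof.}
By \eqref{tilt}, \eqref{psi} and the choice of $S$,
\[
\mathcal R_\tau\ge\frac{c\tau}{m}\sum_{i=1}^m\exp\{-a_i\Delta-C\tau s-C\sqrt s-o(s)\}-2Le^{-2n\tau^2},
\]
where the last term is present only if $\kappa=O(1)$. In part (a), $\tau\to0$ and $\log(1/\tau)=o(s)$. If $\kappa=O(1)$, then $s\le Cn/m$, so $n\tau^2/s\ge cm\tau^2\to\infty$ and the last term is negligible. This proves (a). In part (b), $a_i\Delta=O(1)$ and the last term tends to zero, so the bound stays away from zero.

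\section*{References}
\begingroup
\small\parindent0pt\parskip3pt

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. \emph{Proceedings of FOCS}.

Amini, A. A., Chen, A., Bickel, P. J. and Levina, E. (2013). Pseudo-likelihood methods for community detection in large sparse networks. \emph{Annals of Statistics}, 41.

Arts, L. (2026). A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model. arXiv:2609.15793.

Brault, V., Keribin, C. and Mariadassou, M. (2020). Consistency and asymptotic normality of latent block model estimators. \emph{Electronic Journal of Statistics}, 14.

Braun, G. and Tyagi, H. (2023). Minimax optimal clustering of bipartite graphs with a generalized power method. \emph{Information and Inference}, 12.

Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. \emph{Proceedings of COLT}.

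Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2018). Community detection in degree-corrected block models. \emph{Annals of Statistics}, 46.

Govaert, G. and Nadif, M. (2003). Clustering with block mixture models. \emph{Pattern Recognition}, 36.

Govaert, G. and Nadif, M. (2008). Block clustering with Bernoulli mixture models: comparison of different approaches. \emph{Computational Statistics and Data Analysis}, 52.

Hartigan, J. A. (1972). Direct clustering of a data matrix. \emph{Journal of the American Statistical Association}, 67.

Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. \emph{Physical Review E}, 83.

Lancaster, T. (2002). Orthogonal parameters and panel data. \emph{Review of Economic Studies}, 69.

Liu, B., Wang, J. and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.

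Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18.

Ndaoud, M., Sigalla, S. and Tsybakov, A. B. (2022). Improved clustering algorithms for the bipartite stochastic block model. \emph{IEEE Transactions on Information Theory}, 68.

Qing, H. (2026). Exact community recovery in bipartite networks. arXiv:2609.12445.

Shannon, C. E., Gallager, R. G. and Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels I. \emph{Information and Control}, 10.

Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. \emph{American Mathematical Monthly}, 74.

Yun, S.-Y. and Proutiere, A. (2016). Optimal cluster recovery in the labeled stochastic block model. \emph{Advances in Neural Information Processing Systems}, 29.

Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. \emph{Annals of Statistics}, 44.

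Zhang, A. Y. and Zhou, H. H. (2020). Theoretical and computational guarantees of mean field variational inference for community detection. \emph{Annals of Statistics}, 48.

Zhao, Y., Hao, N. and Zhu, J. (2024). Variational estimators of the degree-corrected latent block model for bipartite networks. \emph{Journal of Machine Learning Research}, 25(150):1--42. arXiv:2206.08465.

Zhou, Z. and Amini, A. A. (2020). Optimal bipartite network clustering. \emph{Journal of Machine Learning Research}, 21.

\endgroup
\end{document}
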